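\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{paralist}
\usepackage{mathtools}

\theoremstyle{definition}
\newtheorem{Rem}{Remark}[section]
\newtheorem{Def}[Rem]{Definition}
\newtheorem{Not}[Rem]{Notation}
\theoremstyle{plain}
\newtheorem{Thm}[Rem]{Theorem}
\newtheorem{Prp}[Rem]{Proposition}
\newtheorem{Kor}[Rem]{Corollary}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\begin{document}

\title{The self-justifying Elo rating by comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Langholf's theorem on the self-justifying Elo rating, including its contraction factor and all of its error estimates. The damped Elo map respects the componentwise order and multiplies the total rating by a constant $\xi<1$. An idea of Crandall and Tartar then gives the contraction inequality in one line. The only result used without proof, apart from elementary calculus, is Banach's fixed point theorem.
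\end{abstract}

\section{Introduction}

In Elo's system \cite{ELO}, a player's rating is adjusted in proportion to the difference between points scored and points expected. Langholf \cite{LAN} proposed to compute the expectations from the very rating that the adjustment produces, and called such a rating self-justifying. His main theorem (\cite{LAN}, theorem 3.3) says that this circular definition has exactly one solution. It also says that the Elo map, damped with a sufficiently large weight $\xi<1$, contracts the norm $\norm{.}_1$ by the factor $\xi$, so that iteration finds the solution at an explicit rate.

All of the difficulty lies in the contraction inequality. Langholf's proof, the only one of the full theorem that we know of, first treats two vectors differing in one component. It introduces $n-1$ auxiliary functions, derives a formula with two cases for the change of the image, and determines the sign of each component. A second step joins two arbitrary vectors by a chain of such moves.

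Two standard methods also suggest themselves. The self-justifying rating minimises the strongly convex function $\frac12\norm{x}_2^2+k\sum_{i,j}p_{ij}\ln(1+\exp(x_j-x_i))$, in the notation below; it is a Bradley--Terry estimate with Gaussian prior (see e.g.\ \cite{FFHV}). Convexity gives existence and uniqueness, but it does not by itself give the factor $\xi$ in the norm $\norm{.}_1$. To obtain that, one can compute the Jacobian matrix, determine its operator norm from its signs and column sums, and integrate along a segment. This is the infinitesimal form of Langholf's argument.

The proof given here encloses the two ratings in a box and looks only at its lowest and its highest corner. This saves work in three ways.
\begin{enumerate}[(1)]
\item The change of the image is never computed. A single lower bound, of the same form for every player, replaces the auxiliary functions and the case distinction, or the entries of the Jacobian.
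\item Two arbitrary ratings are compared at once. There is no chain of intermediate vectors, no integration and no operator norm.
\item The factor $\xi$ is read off from the zero-sum identity, which is needed anyway to see that the Elo map sends ratings to ratings.
\end{enumerate}
What remains of the contraction proof is the pair of lines (\ref{order}) and (\ref{box}).

The principle behind (\ref{box}) is due to Crandall and Tartar \cite{CT}: a map that preserves integrals is nonexpansive in $L^1$ exactly when it preserves order. Crandall and Majda \cite{CM} applied it to difference schemes for conservation laws. We prove what we need of it on the spot. Signs and cancellation already drive Langholf's one-component computation, and Olesker-Taylor and Zanetti (\cite{OZ}, section 2.3) observe that the update after a single game is nonexpansive in $\norm{.}_1$. Our contribution is the direct verification that the damped Elo map preserves order, and the resulting proof of Langholf's theorem.

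The proof is complete at the end of section \ref{SctCon}. Sections \ref{SctProp} and \ref{SctComp} record some by-products.

\section{Preliminaries}

\begin{Not}[Ratings, results, order]
There are $n\geq2$ players, and the indices $i,j$ run over all of them. We fix a parameter $k>0$ and a \emph{competition result} $p$, that is, a real $n\times n$ matrix with non-negative entries and zero diagonal. Player $i$ has scored $p_{ij}$ of the $m_{ij}:=p_{ij}+p_{ji}$ points contested with player $j$. A \emph{rating} is an element of $\mathcal{R}:=\{x\in\mathbb{R}^n\mid\sum_i x_i=0\}$. For $u,v\in\mathbb{R}^n$, we write $u\leq v$ if $u_i\leq v_i$ for all $i$.

The logistic function $s(t):=1/(1+\exp(-t))$ satisfies
\begin{equation}\label{logistic}
s(t)+s(-t)=1\qquad\text{and}\qquad 0\leq s'=s(1-s)\leq\tfrac14 .
\end{equation}
\end{Not}

\begin{Def}[Classical Elo map]
The \emph{classical Elo map} $E:\mathbb{R}^n\to\mathbb{R}^n$ is given by
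\begin{equation*}
E(x)_i:=k\sum_j\bigl(p_{ij}-m_{ij}\,s(x_i-x_j)\bigr).
\end{equation*}
Its restriction to $\mathcal{R}$ is the map $elo_k^{cl}(.,p)$ of \cite{LAN}.
\end{Def}

\begin{Rem}[Zero sum]\label{Remzero}
By (\ref{logistic}), the terms with indices $(i,j)$ and $(j,i)$ add up to $p_{ij}+p_{ji}-m_{ij}=0$. Therefore $\sum_iE(x)_i=0$ for every $x\in\mathbb{R}^n$.
\end{Rem}

\section{Construction}\label{SctCon}

\begin{Def}[Self-justifying rating]
Following \cite{LAN}, we call $x\in\mathcal{R}$ \emph{self-justifying} if $E(x)=x$.
\end{Def}

\begin{Rem}[Damped Elo map]
For $0\leq\xi<1$ and $x\in\mathbb{R}^n$, put $\varphi_\xi(x):=\xi x+(1-\xi)E(x)$. Then
\begin{equation}\label{residual}
x-\varphi_\xi(x)=(1-\xi)\bigl(x-E(x)\bigr),
\end{equation}
and remark \ref{Remzero} gives
\begin{equation}\label{total}
\sum_i\varphi_\xi(x)_i=\xi\sum_ix_i .
\end{equation}
In particular, $\varphi_\xi$ maps $\mathcal{R}$ into itself.
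\end{Rem}

\begin{Rem}[Threshold]
Langholf assumes $\xi\geq\frac{G}{G+1}$, where $G:=\frac{k(n-1)}{4}\max_{i,j}m_{ij}$. We use
\begin{equation*}
g:=\frac k4\max_i\sum_jm_{ij}
\end{equation*}
instead. Since $m_{ii}=0$, we have $0\leq g\leq G$ and thus $\frac{g}{g+1}\leq\frac{G}{G+1}$. So the following statement contains \cite{LAN}, theorem 3.3.
\end{Rem}

\begin{Thm}[Existence and uniqueness]\label{main}
\leavevmode
\begin{enumerate}[(i)]
\item There is exactly one self-justifying rating $x\in\mathcal{R}$.
\item For every $0\leq\xi<1$, this rating is the only fixed point of $\varphi_\xi$ in $\mathcal{R}$.
\item If $\frac{g}{g+1}\leq\xi<1$, then all $y,z\in\mathbb{R}^n$ satisfy
\begin{equation}\label{contr}
\norm{\varphi_\xi(z)-\varphi_\xi(y)}_1\leq\xi\,\norm{z-y}_1 .
\end{equation}
\item If $\frac{g}{g+1}\leq\xi<1$ and $y\in\mathcal{R}$, then the iterates $y^l:=\varphi_\xi^l(y)$ converge to $x$, and for all $l\geq0$,
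\begin{align*}
\norm{y^l-x}_1&\leq\xi^l\,\norm{y-x}_1,\\
\norm{y^l-y^{l+1}}_1&\leq\xi^l\,\norm{y-\varphi_\xi(y)}_1,\\
\norm{y^l-E(y^l)}_1&\leq\xi^l\,\norm{y-E(y)}_1.
\end{align*}
\end{enumerate}
\end{Thm}

\begin{proof}
We begin with (iii), whose hypothesis says that $(1-\xi)g\leq\xi$. Let $u\leq v$ in $\mathbb{R}^n$. By (\ref{logistic}), we have $s(v_i-v_j)\leq s(v_i-u_j)\leq s(u_i-u_j)+\frac14(v_i-u_i)$ for all $i,j$, and therefore
\begin{equation}\label{order}
\varphi_\xi(v)_i-\varphi_\xi(u)_i\;\geq\;\bigl(\xi-(1-\xi)g\bigr)(v_i-u_i)\;\geq\;0 .
\end{equation}
So $\varphi_\xi$ preserves order. Now let $u$ and $v$ be the componentwise minimum and maximum of $y$ and $z$. Then $\varphi_\xi(y)$ and $\varphi_\xi(z)$ both lie between $\varphi_\xi(u)$ and $\varphi_\xi(v)$. With (\ref{total}), we obtain
\begin{equation}\label{box}
\norm{\varphi_\xi(z)-\varphi_\xi(y)}_1\;\leq\;\sum_i\bigl(\varphi_\xi(v)_i-\varphi_\xi(u)_i\bigr)\;=\;\xi\sum_i(v_i-u_i)\;=\;\xi\,\norm{z-y}_1 .
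\end{equation}
This proves (iii).

The other parts follow formally, as in \cite{LAN}. By Banach's theorem, a contraction of a non-empty complete metric space into itself has exactly one fixed point. We apply this to $\varphi_{g/(g+1)}$ on $\mathcal{R}$. By (\ref{residual}), the map $E$ and all the maps $\varphi_\xi$ have the same fixed points, which gives (i) and (ii). Applying (\ref{contr}) $l$ times to the pairs $(y,x)$ and $(y,\varphi_\xi(y))$ gives the first two estimates of (iv), and with them the convergence. By (\ref{residual}), the third estimate is the second one divided by $1-\xi$.
\end{proof}

\section{Properties}\label{SctProp}

On $\mathbb{R}^n$, nothing is lost by arguing through the order. The equivalence of (ii) and (iii) below is again the principle of \cite{CT}.

\begin{Prp}[Exact threshold]
For $0\leq\xi<1$, these three conditions are equivalent:
\begin{enumerate}[(i)]
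\item $\xi\geq\frac{g}{g+1}$;
\item $\varphi_\xi$ preserves the order of $\mathbb{R}^n$;
\item inequality (\ref{contr}) holds for all $y,z\in\mathbb{R}^n$.
\end{enumerate}
\end{Prp}

\begin{proof}
The implications (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) are (\ref{order}) and (\ref{box}). Assume (iii). Choose $i$ with $k\sum_jm_{ij}=4g$, let $e$ be the $i$-th unit vector, and let $t>0$. The vector $\varphi_\xi(te)-\varphi_\xi(0)$ has component sum $\xi t$ by (\ref{total}), and norm at most $\xi t$ by assumption. So none of its components is negative. For the $i$-th one, this reads
\begin{equation*}
\xi t-4g(1-\xi)\bigl(s(t)-s(0)\bigr)\geq0 .
\end{equation*}
Divide by $t$ and let $t\downarrow0$. Since $s'(0)=\frac14$, we get $\xi\geq(1-\xi)g$.
\end{proof}

We do not claim that the threshold is optimal for the restriction of $\varphi_\xi$ to $\mathcal{R}$.

\begin{Rem}[Other distribution functions]
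The proof of theorem \ref{main} applies to every non-decreasing function $s$ with $s(t)+s(-t)=1$ that has a Lipschitz constant $L$. One only has to replace $\frac14$ by $L$, both in the proof and in the definition of $g$. This includes the normal distribution function that Elo originally used.
\end{Rem}

\section{Computation}\label{SctComp}

\begin{Kor}[Number of iterations]
Let $\xi=\frac{g}{g+1}$, and let $x$ be the self-justifying rating. For all $l\geq0$,
\begin{equation*}
\norm{\varphi_\xi^l(0)-x}_1\leq4gn\cdot\exp\Bigl(-\frac{l}{g+1}\Bigr).
\end{equation*}
In particular, fix $k$, $C>0$ and $\varepsilon>0$, and suppose that $\sum_jm_{ij}\leq C$ for every player $i$. Then $\mathcal{O}(\ln n)$ iterations, each consisting of $\mathcal{O}(n^2)$ arithmetic operations and evaluations of $s$, determine $x$ up to an error of $\varepsilon$ in $\norm{.}_1$.
\end{Kor}

\begin{proof}
Both $p_{ij}$ and $m_{ij}\,s(x_i-x_j)$ lie in $[0,m_{ij}]$, so $\abs{x_i}=\abs{E(x)_i}\leq4g$. Now use theorem \ref{main} (iv) with $y=0$, together with $\xi=1-\frac1{g+1}\leq\exp(-\frac1{g+1})$. For the second assertion, note that $g\leq kC/4$.
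\end{proof}

\begin{Rem}[Earlier bounds]
Under the same assumptions, \cite{LAN}, corollary 5.4, bounds the work of an adaptive version of this iteration by $\mathcal{O}(n^3\ln n)$. The factor $n$ is saved solely by using $g$ in place of $G$, which Langholf's argument would also permit. Convergence rates governed by the largest number of comparisons per player are known for related Bradley--Terry estimates \cite{VYZ}.
\end{Rem}

\end{document}
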